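# Exact minimax constants and sharp adaptation over dense-zone Besov balls in the Spektor–Lord–Willis problem

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G05, 62C20, 45Q05

*Keywords:* Spektor–Lord–Willis problem, inverse problem, exact constant, minimax risk, adaptive estimator

**Abstract.** We estimate the intensity of sphere radii from a linear section under squared $L^2$ loss. The intensity lies in a Besov ball defined by sufficiently smooth wavelets, with $\sigma>\max\{1/p,3(1/p-1/2)\}$. For a positive minimal detection radius, the minimax risk is known to have order $n^{-2\sigma/(2\sigma+3)}$. We determine it up to a factor $1+o(1)$. The constant is periodic in $\log n$ and is given by a variational formula built from finite-dimensional Gaussian problems. One estimator attains it without knowing the parameters or the radius of the ball. Both results also hold with no detection radius if $p>2$. With no detection radius and $p=2$ we find the exact asymptotic risk, without adaptation; its order is $(\log n/n)^{2\sigma/(2\sigma+3)}$.

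## 1. Introduction

Consider spheres in an opaque medium, with centers forming a homogeneous Poisson process in $\mathbb R^3$ and with independent radii in $[\varepsilon,1]$. The minimal detection radius $\varepsilon\in[0,1/2)$ is fixed and known. Let $f$ be the density of the radii multiplied by the mean number of centers per unit volume. A line through the medium reveals only chords. Their half-lengths form a Poisson process $\Pi$ on $[0,1]$ with intensity

$$2nuF(u),\qquad F(u)=\int_{\max(u,\varepsilon)}^1f(x)\,dx,\tag{1}$$

where $n$ is the size of the experiment (see [1,2]). Recovering $f$ from $\Pi$ is the Spektor–Lord–Willis (SLW) problem.

Ćmiel [1] studied this problem over Besov balls with

$$1\le p,q\le\infty,\qquad \max\Big\{\frac1p,\ 3\Big(\frac1p-\frac12\Big)\Big\}<\sigma<r_0.\tag{2}$$

Here we take $r_0$ to be the regularity of the wavelets defining the norm. For $\varepsilon>0$ he showed that the minimax risk has order $n^{-2\sigma/(2\sigma+3)}$, and he gave an estimator that adapts up to a logarithmic factor. For $\varepsilon=0$ he assumed exponential decay of $f$ at the origin, and a logarithmic gap remained. The abstract of the sequel [3] reports rate-minimax estimation without a detection radius, again with adaptation up to logarithms. Rates over Sobolev-type classes are obtained in [4,5,6].

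In Gaussian inverse problems, rates over Besov balls go back to Donoho [7], and Johnstone and Paul [8] attained them adaptively with no logarithmic loss. Pensky [9] allowed the noise to blow up at a point. Exact constants and sharp adaptation are classical for ellipsoids [10,11], and for Besov balls observed directly in white noise [12,13].

This paper replaces the order of the risk in [1] by its exact asymptotics. Throughout we assume (2), and we distinguish two cases.

* In the **regular case**, $\varepsilon>0$ or $p>2$. Theorem 1 gives the minimax risk up to a factor $1+o(1)$, and Theorem 2 gives one estimator that attains it on every such ball. This includes the parameter range of the two theorems of [1].
* In the **critical case**, $\varepsilon=0$ and $p=2$. Theorem 1 again gives the exact asymptotics, now of order $(\log n/n)^{2\sigma/(2\sigma+3)}$. In the Gaussian model of [9] the same logarithm appears in the upper bound only.

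No decay of $f$ at the origin is assumed. We do not treat $\varepsilon=0$ with $p<2$, or adaptation in the critical case. As in [12], the constant is the value of a variational problem, and we have no closed form for it. Our estimator is not designed for fast computation.

The main obstacle is that empirical vaguelette coefficients are correlated. Coordinatewise upper bounds involve the variance $\|\psi'\|_2^2$, where $\psi$ is the mother wavelet. Coordinatewise lower bounds involve the strictly smaller number $\|\psi^{(-1)}\|_2^{-2}$, where $\psi^{(-1)}$ is the primitive. So the reduction to scalar problems used in [12,13] does not give the constant.

We work instead with long spatial blocks. On a block of rescaled length $T$, the wavelets not contained in the block affect the data, up to a negligible error, in only $O(\log T)$ directions. We guess the clean data in those directions, apply a minimax estimator to each guess, and choose among the results using a small independent part of the sample. The choice is negligible in cost, because the list has only $\exp(O(\log^2T))$ members.

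The other ingredients are known. The unbiased coefficient estimators come from [1,7,14]. Product priors on small intervals are used as in [15], thresholds that grow away from a central level as in [16], and selection by sample splitting as in [17].

## 2. Vaguelettes and a Gaussian block problem

Let $\phi,\psi$ be the father and mother wavelets of an orthonormal basis. We assume that they are supported on $[0,N]$, that $\int\phi=1$, and that they belong to $C^{r_0}$ for an integer $r_0\ge2$. Put $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$, define $\phi_{jk}$ likewise, and set

$$s=\sigma+\frac12-\frac1p,\qquad \sigma'=\min(\sigma,s),\qquad \gamma=\frac3{2\sigma+3},\qquad v_f(u)=\frac{F(u)}{2u}.$$

Condition (2) implies $p>2\gamma$ and $\sigma'>2\sigma/3>1-\gamma$. Positive constants $C,c$ may depend on the wavelets, on $\varepsilon$ and on the ball. Constants $C_K$ may also depend on an integer $K$. Unmarked norms are Euclidean or $L^2$ norms.

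For $\varphi\in C^1$ with compact support in $(\varepsilon,1)$, integration by parts shows that

$$\frac1n\int\frac{\varphi'(u)}{2u}\,d\Pi(u)\quad\text{has mean }\int f\varphi\ \text{ and variance }\ \frac1n\int(\varphi')^2v_f.\tag{3}$$

Taking $\varphi=\phi_{jk}$ or $\psi_{jk}$ gives the empirical coefficients $\hat\alpha_{jk}$ and $\hat\beta_{jk}$.

Let $\nu$ be the mean measure of $\Pi$ and let $\xi=\int h\,d(\Pi-\nu)$. Bernstein's inequality ([14], Lemma A.2) states that

$$P(|\xi|\ge x)\le2\exp\Big(-\frac{x^2}{2\operatorname{Var}\xi+2\|h\|_\infty x/3}\Big).$$

We say that $\xi$ has *scale* $\tau$ if its standard deviation and $\|h\|_\infty$ are at most $C\tau$. In that case $P(|\xi|>z\tau)\le Ce^{-cz}$. Soft thresholding, $\delta_S(y,a)=\operatorname{sgn}(y)(|y|-a)_+$, satisfies $|\delta_S(\beta+\xi,a)-\beta|\le\min(|\beta|,2a)+(|\xi|-a)_+$. Therefore

$$\mathbf E\big(\delta_S(\beta+\xi,z\tau)-\beta\big)^2\le8\min(\beta^2,z^2\tau^2)+C\tau^2e^{-cz}.\tag{4}$$

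We also need an elementary fact about selection. Let $Z=\theta+\xi$, and let vectors $y,y_*$ and numbers $P,P_*$ satisfy $\|Z-y\|^2+P\le\|Z-y_*\|^2+P_*$. Put $L=\|y-\theta\|^2$ and $L_*=\|y_*-\theta\|^2$. Expanding the squares gives

$$L+P\le L_*+P_*+2\chi\big(\sqrt L+\sqrt{L_*}\big),\qquad \chi=\frac{|\langle\xi,y-y_*\rangle|}{\|y-y_*\|},\tag{5}$$

with $\chi=0$ if $y=y_*$.

We now define the Gaussian problem that determines the constant. For a dyadic interval $I$ and a function $g$ with wavelet coefficients $\theta_{jk}$, $j,k\in\mathbb Z$, put

$$b_j(g,I)=2^{js}|I|^{-1/p}\big\|(\theta_{jk})_{k:\ \operatorname{supp}\psi_{jk}\subset I}\big\|_{l_p}.$$

Define $\bar b_j(g,I)$ in the same way, using all $k$ for which $\operatorname{supp}\psi_{jk}$ meets $I$.

Let $b=(b_j)_{j\in\mathbb Z}$ be nonnegative and finitely supported. Let $\Theta_I(b)$ consist of the linear combinations $g$ of wavelets supported in $I$ such that $b_j(g,I)\le b_j$ for all $j$. Observe

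$$dY(y)=G(y)\,dy+\sqrt v\,dW(y),\quad y\in I,\qquad G(y)=\int_y^\infty g,\tag{6}$$

where $W$ is a Brownian motion. Since $\int\psi=0$, the function $G$ is supported in $I$. Define

$$\mathcal R(I,v,b)=\inf_{\hat g}\sup_{g\in\Theta_I(b)}\mathbf E\|\hat g-g\|^2,\qquad \rho(v,b)=\sup_I\frac{\mathcal R(I,v,b)}{|I|},\qquad \rho_*(v,B)=\sup_{\|b\|_{l_q}\le B}\rho(v,b).$$

The risk $\mathcal R$ depends on $I$ only through its length. Unbiased estimation gives $\rho(v,b)\le Cv\sum_{j:\,b_j>0}2^{3j}$. For a sequence $b$ that is not finitely supported, let $\rho(v,b)$ be the supremum over its finite truncations.

Problem (6) is a finite-dimensional Gaussian location problem with a compact parameter set. By Wald's minimax theorem [18], it has a least favorable prior whose posterior mean is minimax. Moreover, $\mathcal R$ is the supremum of the Bayes risks of finitely supported priors.

**Lemma 1.**

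(a) *The function $\rho$ is nondecreasing in $v$ and $b$, and*

$$\rho(a^2v,ab)=a^2\rho(v,b),\qquad \rho\big(2^{-(2\sigma+3)}v,(b_{j-1})_j\big)=2^{-2\sigma}\rho(v,b).$$

*In particular, for $a\ge1$, multiplying $v$ by $a^2$ or $b$ by $a$ increases $\rho$ by a factor of at most $a^2$.*

(b) *For finitely supported $b$, the ratio $\mathcal R(I,v,b)/|I|$ increases to $\rho(v,b)$ as $|I|\to\infty$.*

(c) *Let $p=2$. For integrable $v\ge0$ and nonnegative step functions $b_j$ on a bounded interval,*

$$\int\rho(v(x),b(x))\,dx\le\rho\Big(\int v,\ (\|b_j\|_{L^2})_j\Big).$$

**Proof.** Monotonicity follows by adding noise and by inclusion of the parameter sets. The identities in (a) follow from the substitutions $g\mapsto ag$ and $g\mapsto2^{-\sigma}g(2\,\cdot)$.

Let $I',I''$ be the halves of $I$. Suppose that $b'=b''=b$, or that $p<\infty$ and $2b_j^p=(b_j')^p+(b_j'')^p$ for all $j$. Then $\Theta_{I'}(b')+\Theta_{I''}(b'')\subset\Theta_I(b)$. Bayes risks add under product priors, so

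$$\mathcal R(I,v,b)\ge\mathcal R(I',v,b')+\mathcal R(I'',v,b'').$$

This proves (b).

For $p=2$ it also shows that $\rho(1,b)$ is midpoint concave in $(b_j^2)_j$. Being nonnegative, it is concave. Write $\rho(v,b)=v\rho(1,b/\sqrt v)$ and apply Jensen's inequality with weight $v(x)\,dx$. This proves (c) for finitely many levels, and monotone convergence gives the general case. □

In (6) the signal contains no wavelets other than those supported in $I$. The next lemma shows that on a long block neither this assumption nor knowledge of $b$ is needed.

Let $K,t$ be positive integers, $T=2^t$ and $I=[0,T]$. Put

$$\Lambda=\{(m,k):|m|\le K,\ \operatorname{supp}\psi_{mk}\subset I\}.$$

Call $g\in L^2_{\rm loc}(\mathbb R)$ *tame* if $\bar b_m(g,I)\le T(1+m^2)$ for all $m\ge-t$. A *rule* consists of $K$ and $t$, bounded functions $\varphi_1,\dots,\varphi_d$ on $I$, and a continuous compactly supported map $\Delta:\mathbb R^d\to\mathbb R^\Lambda$ with $\sup\|\Delta\|\le C_K\sqrt T$. This $C_K$ depends only on $K$ and the wavelets.

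**Lemma 2.** *There is a countable family of rules, depending only on the wavelets, with the following property. Fix $\sigma,p$ as in (2), $K\ge1$ and $\eta>0$. For every sufficiently large $t$, the family contains a rule with these $K,t$ such that the statement below holds.*

*Let $g$ be tame, let $G$ be any primitive of $-g$, and observe $dY=G\,dy+dW$ on $I$. Put*

$$X=\Big(\int\varphi_i\,dY\Big)_{i\le d},\qquad Z=\Big(\int\psi'_{mk}\,dY\Big)_{\Lambda},\qquad \theta=(\theta_{mk})_\Lambda.$$

*Then the means of $X$ and $Z$ are bounded uniformly in $g$ and $G$, and*

$$\mathbf E\|Z+\Delta(X)-\theta\|^2\le T\big[(1+\eta)\rho(1,b(g,I))+\eta\big].\tag{7}$$

**Proof.** We may assume $\eta<1/2$. In this proof $O(\cdot)$ refers to $t\to\infty$ with $\sigma,p,K,\eta$ fixed. We have $Z=\theta+\xi$, where $\xi$ is centered Gaussian. The supports have bounded overlap, so $\operatorname{Cov}\xi\le C_K\mathrm{Id}$. Also $|\Lambda|\le C_KT$.

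*Step 1: decomposition of the signal.* At a level $m\ge-t$, at most $C2^mT$ wavelets meet $I$. By comparison of $l_2$ and $l_p$ norms, their coefficients have $l_2$ norm at most $CT2^{-m\sigma'}\bar b_m(g,I)$. Put $A=\sigma'+3$. It follows that, for large $t$, every element of $\Theta_I(b)$ has norm at most $T^A$ whenever $b_m\le T(1+m^2)$ for all $m$. Its primitive in (6) has norm at most $T^{A+1}$.

For an integer $D$, expand $g$ starting from level $-t$ and write $g=g_0+g_1+g_2$ on $I$, where:

* $g_1$ contains the wavelets supported in $I$ with levels at most $Dt$;
* $g_2$ contains all levels above $Dt$;
* $g_0$ contains the remaining $O(t)$ wavelets and scaling functions that meet $I$.

Round each $b_m(g_1,I)$ down to a multiple $b_m^\circ$ of $T^{-D}$. Shrink each level of $g_1$ proportionally to obtain $g^\circ\in\Theta_I(b^\circ)$. For large $t$,

$$\|g_1-g^\circ\|\le T^{A-D},\qquad \|g_2\|_{L^2(I)}\le T^{3-D\sigma'}.$$

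Fix $D$ so large that the sum of these bounds is at most $T^{-2A-4}$. There are $\exp(O(t^2))$ possible sequences $b^\circ$.

Let $\mathcal E\subset L^2(I)$ be spanned by the constants and the primitives of the basis functions allowed in $g_0$. Then $\dim\mathcal E=O(t)$. With $G^\circ(y)=\int_y^\infty g^\circ$, we have

$$G=G_0+G^\circ+G_2,\qquad G_0\in\mathcal E,\qquad \|G_2\|\le T^{-2A-3}.\tag{8}$$

Let $S$ be spanned by the compactly supported primitives of the wavelets allowed in $g_1$. Put $S_0=S\cap\mathcal E^\perp$, and let $S_1$ be the orthogonal complement of $S_0$ in $S$. Then $\dim S_1=O(t)$. We write $P_S,P_{S_0},P_{S_1}$ for the orthogonal projections.

*Step 2: a list of candidates.* With an independent Brownian motion $W'$, form

$$Y_1=Y+\sqrt{\eta/(1-\eta)}\,W',\qquad Y_2=Y-\sqrt{(1-\eta)/\eta}\,W'.$$

These are independent observations of $G$ with noise variances $v_1=1/(1-\eta)$ and $1/\eta$. Write $dY_1=G\,dy+\sqrt{v_1}\,dW_1$.

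The unobserved vector $U=G^\circ+\sqrt{v_1}\,P_S\,dW_1$ has the law of a sufficient statistic in (6) with signal $g^\circ$ and variance $v_1$. For each possible rounded sequence $b$, let $\delta_b:S\to\Theta_I(b)$ be the minimax posterior mean at variance $v_1$. Its derivative is $v_1^{-1}$ times the posterior covariance of the signal and its primitive. Hence $\delta_b$ is Lipschitz with constant $T^{2A+1}$.

Take a $T^{-2A-3}$-net of size $\exp(O(t^2))$ in the ball of radius $T^{A+2}$ of $S_1$. The candidates are the $\Lambda$-coordinates of

$$\delta_b(P_{S_0}dY_1+z),$$

where $b$ runs over the rounded sequences and $z$ over the net. There are $\exp(O(t^2))$ candidates, each of norm at most $T^A$.

By (8), $\|P_{S_0}dY_1-P_{S_0}U\|\le T^{-2A-3}$. Outside an event of probability at most $e^{-T}$, the vector $P_{S_1}U$ lies in the ball covered by the net. Some candidate is then within $2T^{-2}$ of the $\Lambda$-coordinates of $\delta_{b^\circ}(U)$. So the candidate $y_*$ closest to $\theta$ satisfies

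$$(\mathbf E\|y_*-\theta\|^2)^{1/2}\le\mathcal R(I,v_1,b^\circ)^{1/2}+1\le\big(v_1T\rho(1,b(g,I))\big)^{1/2}+1.$$

*Step 3: selection.* Let $\hat\theta$ be the candidate closest to $(\int\psi'_{mk}\,dY_2)_\Lambda$. By (5),

$$\|\hat\theta-\theta\|\le\|y_*-\theta\|+2\max\chi,$$

where the maximum is over the candidates. Given $Y_1$, this is a maximum of $\exp(O(t^2))$ absolute values of centered Gaussian variables with variances at most $C_K/\eta$. Thus $\mathbf E\max\chi^2=O(t^2)$, and

$$\mathbf E\|\hat\theta-\theta\|^2\le\frac{1+\eta}{1-\eta}\,T\rho(1,b(g,I))+O(t^2).\tag{9}$$

*Step 4: reduction to a rule.* Let $(\varphi_i)$ be an orthonormal basis of $S_0+\operatorname{span}\{\psi'_{mk}:(m,k)\in\Lambda\}$, chosen to depend only on $K,t,D$. The means of $X$ and $Z$ are bounded over tame $g$, because $S_0\perp\mathcal E$ and $\mathbf EZ=\theta$. Averaging $\hat\theta$ over $W'$ turns it into a function of $X$ without increasing its risk.

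Project this estimator on the ball with center $Z$ and radius $C_K\sqrt T$. Choose $C_K$ so that $\mathbf E\|\xi\|^2\mathbb 1\{\|\xi\|>C_K\sqrt T\}\le1$. If $\theta$ lies in the ball, the loss does not increase. Otherwise the new loss is at most $4\|\xi\|^2$. So the projected estimator still satisfies (9), and it has the form $Z+\Delta(X)$ with $\|\Delta\|\le C_K\sqrt T$.

The laws of $X$ are tight and have uniformly bounded densities. We may therefore replace $\Delta$ by a continuous compactly supported map with the same bound, changing all the risks by at most $1$. These maps form a separable set in the supremum norm, so for each $K,t,D$ a fixed countable subset suffices. Since $t^2=o(T)$, starting the argument with a smaller $\eta$ gives (7). □

## 3. The minimax risk

Fix an integer $j_1$. For $f=\sum_k\alpha_k\phi_{j_1k}+\sum_{j\ge j_1}\sum_k\beta_{jk}\psi_{jk}$, put

$$|f|_B=\big\|(2^{js}\|\beta_{j\cdot}\|_{l_p})_{j\ge j_1}\big\|_{l_q},\qquad \|f\|_B=\|\alpha\|_{l_p}+|f|_B.$$

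Under (2) this is a norm on the Besov space $B^\sigma_{pq}(\mathbb R)$ (see [19], Ch. 9). Let

$$\mathcal B=\{f:\|f\|_B\le M,\ f\ge0\text{ on }[\varepsilon,1]\},\qquad R_n=\inf_{\hat f}\sup_{f\in\mathcal B}\mathbf E_f\|\hat f-f\|^2_{L^2[\varepsilon,1]}.$$

The restrictions to $[\varepsilon,1]$ of the functions in $\mathcal B$ form the class $\mathcal F_{\sigma pq}(M,[\varepsilon;1])$ of [1].

The coarse levels of a function determine the noise variance $v_f$, and they also use up part of the radius $M$. The radius left for very fine levels is

$$B_f=\begin{cases}\big((M-\|\alpha\|_{l_p})^q-|f|_B^q\big)^{1/q},&q<\infty,\\ M-\|\alpha\|_{l_p},&q=\infty.\end{cases}$$

For a variance function $v$ and a radius $B$, define

$$\Gamma(v,B)=\sup\Big\{\int_\varepsilon^1\rho(v(x),b(x))\,dx:\ \big\|(\|b_j\|_{L^p[\varepsilon,1]})_{j\in\mathbb Z}\big\|_{l_q}\le B\Big\}.$$

Here the $b_j$ are nonnegative step functions, of which finitely many are nonzero. By monotone convergence, allowing infinitely many does not change the supremum.

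**Theorem 1.** *Assume (2), and let $M>0$ and $0\le\varepsilon<1/2$.*

(i) *If $\varepsilon>0$ or $p>2$, then*

$$R_n=(1+o(1))\,\Phi(n),\qquad\text{where}\quad\Phi(x)=\sup_{f\in\mathcal B}\Gamma(v_f/x,\,B_f).$$

(ii) *If $\varepsilon=0$ and $p=2$, then*

$$R_n=(1+o(1))\,\Phi\Big(\frac n{\log n}\Big),\qquad\text{where}\quad\Phi(x)=\sup_{f\in\mathcal B}\rho_*\Big(\frac{\int_0^1f}{(4\sigma+6)x},\,B_f\Big).$$

*In both cases $\Phi(x)=C^*(x)\,x^{-2\sigma/(2\sigma+3)}$, where $C^*$ is finite, positive and continuous on $(0,\infty)$ and satisfies $C^*(2^{2\sigma+3}x)=C^*(x)$.*

For $p=2$ and $\varepsilon>0$ the formula in (i) simplifies. Equality holds in Lemma 1(c) when every $b_j$ is proportional to $\sqrt v$. Approximating $v_f$ from below by step functions therefore gives

$$\Gamma(v_f/n,B_f)=\rho_*\Big(\frac1{2n}\int_\varepsilon^1f(x)\log\frac x\varepsilon\,dx,\ B_f\Big).$$

So the critical case behaves as if the detection radius were $n^{-1/(2\sigma+3)}$.

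Put $n_*=n$ in the regular case and $n_*=n/\log n$ in the critical case. Define the integer $J$ and the numbers $\lambda_n,e_n$ by

$$\lambda_n=n_*2^{-J(2\sigma+3)}\in[1,2^{2\sigma+3}),\qquad e_n=2^{-2J\sigma}\asymp n_*^{\gamma-1}.\tag{10}$$

Lemma 1(a) gives $\Phi(2^{2\sigma+3}x)=2^{-2\sigma}\Phi(x)$, so $\Phi(n_*)=e_n\Phi(\lambda_n)$. It also gives $\Phi(ax)\le\Phi(x)\le a\Phi(ax)$ for $a\ge1$. Taking a small $f$ that is positive on $[\varepsilon,1]$ shows that $\Phi>0$.

Proposition 1 and the first part of Proposition 2 below show that $\Phi$ is finite, and hence continuous. Proposition 1 and the second part of Proposition 2 then prove the theorem.

In both proofs a *block* is a dyadic interval $I=[x_I,x_I+T2^{-J}]$, with $T=2^t$ fixed. We use the following change of variables. If $h(x)=a_Ig(2^J(x-x_I))$ and $a_I^2=w_Ie_n$, then for $m\ge-t$,

$$b_{J+m}(h,I)=\sqrt{w_I}\,b_m(g,[0,T]),\qquad \|h\|^2_{L^2(I)}=e_nw_I|I|\,T^{-1}\|g\|^2_{L^2[0,T]}.\tag{11}$$

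The first identity also holds for $\bar b$.

### 3.1. The lower bound

**Proposition 1.** *In both cases of Theorem 1, $\liminf R_n/e_n\ge\Phi(\lambda)$ along every sequence $n\to\infty$ for which $\lambda_n\to\lambda$.*

**Proof.** Fix $f\in\mathcal B$ and $\eta\in(0,1)$.

*Step 1: a baseline function.* Since $\sum_k\phi(\cdot-k)=1$, some finite combination $f_*$ of the $\phi_{j_1k}$ is a positive constant on $[0,1]$ and satisfies $\|f_*\|_B\le M/2$. The wavelet series of $f$ converges uniformly because $\sigma>1/p$. Truncate it at a fixed high level to obtain $\bar f$ such that

$$f_0:=(1-\eta)\bar f+\eta f_*\ge(1-\eta)f+c_0\quad\text{on }[\varepsilon,1]$$

for some $c_0>0$. In particular, $v_{f_0}\ge(1-\eta)v_f$.

Suppose that $h_n$ is a combination of wavelets above the truncation level, with

$$|h_n|_B\le(1-\eta)B_f+o(1),\qquad \|h_n\|_\infty=o(1).\tag{12}$$

Then $\|f_0+h_n\|_B\le(1-\eta)M+\eta M/2+o(1)$, so $f_0+h_n\in\mathcal B$ for large $n$.

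*Step 2: a product prior.* Take blocks in $[\varepsilon,1]$ that stay away from $1$ and satisfy $\max|I|/x_I\to0$. Assign to each block a sequence $b^I$ from a fixed finite set of finitely supported sequences. Assign to it also a weight $w_I\ge0$ such that

$$w_I\le2^{J(2\sigma+3)}v_{f_0}(x_I)/n,\qquad \max_Ie_nw_I\to0.\tag{13}$$

By Lemma 1(b), we can fix $T$ and, for each sequence $b$ in the finite set, a finitely supported prior on $\Theta_{[0,T]}(b)$ whose Bayes risk at $v=1$ exceeds $T(\rho(1,b)-\eta)$.

Draw independent $g_I$ from the priors attached to the $b^I$, and put

$$h_n=\sum_Ia_Ig_I(2^J(\cdot-x_I)),\qquad a_I^2=w_Ie_n.$$

We claim that, if (12) holds for all draws, then for large $n$

$$R_n\ge e_n\sum_I|I|\,w_I\big(\rho(1,b^I)-\eta\big).\tag{14}$$

The term $g_I$ changes the intensity (1) only on $I$. The restrictions of $\Pi$ to different blocks are independent, so the Bayes risk is the sum of the Bayes risks on the blocks.

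Let $F_0$ and $\nu_0$ correspond to $f_0$. If $g_I=g$, the relative change of intensity on $I$ is

$$d_g(u)=a_I2^{-J}G(2^J(u-x_I))/F_0(u),$$

with $G$ as in (6). This tends to zero uniformly. From any sequence of blocks we can extract a subsequence along which the ratio of the two sides of the first inequality in (13) tends to some $\vartheta\in[0,1]$. Along it, $\int d_gd_{\tilde g}\,d\nu_0\to\vartheta\langle G,\tilde G\rangle$ for all $g,\tilde g$ in the support of the prior. Under $f_0$, the likelihood ratios $\ell_g$ satisfy

$$\log\ell_g=\int d_g\,d(\Pi-\nu_0)-\frac12\int d_g^2\,d\nu_0+o_P(1).$$

By the central limit theorem for Poisson integrals, they converge jointly in law to the likelihood ratios of (6) with $v=1/\vartheta\ge1$. For $\vartheta=0$ the limit experiment is uninformative.

For a finitely supported prior $\pi$, the Bayes risk for estimating $g$ is

$$\mathbf E_{f_0}\min_y\sum_g\pi(g)\,\ell_g\|y-g\|^2.$$

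The minimum is a nonnegative continuous function of $(\ell_g)$. So the lower limit of this risk is at least the Gaussian Bayes risk at $v=1/\vartheta$, and hence at least the one at $v=1$. Together with (11), this proves (14).

*Step 3: the regular case.* Let $b(\cdot)$ be admissible in the definition of $\Gamma(v_f/\lambda,B_f)$. The integral $\int\rho(v_f/\lambda,b)$ is the supremum of finite sums

$$\sum_i|E_i|\,\rho(v_i/\lambda,b^i).$$

Here the $E_i$ are disjoint closed intervals in $(\varepsilon,1)$ on which $b=b^i$ and $v_f\ge v_i>0$.

On the blocks contained in $E_i$, choose $w_I=(1-\eta)^2v_i/\lambda$ and $b^I=b^i\sqrt{\lambda/v_i}$. Then (13) holds for large $n$, and (12) follows from (11). By (14),

$$\liminf\frac{R_n}{e_n}\ge(1-\eta)^2\sum_i|E_i|\big(\rho(v_i/\lambda,b^i)-\eta v_i/\lambda\big).$$

Let $\eta\to0$, and then take suprema over the sums, over $b$ and over $f$.

*Step 4: the critical case.* We may assume that $V=F(0)/((4\sigma+6)\lambda)$ is positive. Let $b$ be finitely supported with $\|b\|_{l_q}\le B_f$. Use all blocks in $[2^{-J}\log n,\,1/2]$, with

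$$w_I=\frac{(1-\eta)^2v_f(x_I)}{\lambda_n\log n},\qquad b^I=\frac b{\sqrt V}.$$

Condition (13) holds, because $\sigma>1/2$ gives $e_nw_I\le C2^{J(1-2\sigma)}\to0$.

Since $F$ is continuous at zero and $J\log2\sim\log n/(2\sigma+3)$, we have $\sum_I|I|w_I\to(1-\eta)^2V$. Thus (12) follows from (11), and (14) gives

$$\liminf R_n/e_n\ge(1-\eta)^2\big(\rho(V,b)-\eta V\big).$$

Let $\eta\to0$ and take suprema over $b$ and $f$. □

### 3.2. The upper bound

We construct an estimator from a level $J$ and a rule of Lemma 2. Its remaining parameters are as follows.

| | Regular case | Critical case |
|---|---|---|
| Strip width $\omega$ | $\exp(-\sqrt{\log n})$ | $2^{-J}\log n$ |
| First level $j_0$ | least $j$ with $N2^{-j}\le\omega/2$ | $J-K$ |
| Last level $j_2$ | $\lfloor\frac12\log_2n\rfloor$ | $J+K$ |
| Blocks used | those in $[\varepsilon+1/K,\,1-1/K]$ | those in $[\omega,1-\omega]$ |

On $[\varepsilon+\omega,1-\omega]$ put

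$$\hat f=\sum_k\hat\alpha_{j_0k}\phi_{j_0k}+\sum_{(j,k)\in\mathcal K}y_{jk}\psi_{jk}.\tag{15}$$

Both sums run over the basis functions whose supports meet this interval, and $\mathcal K$ is restricted to $j_0\le j\le j_2$. On each of these supports, $x_{jk}\le u\le2x_{jk}$, where $x_{jk}=k2^{-j}$. For large $n$, the error $\hat\beta_{jk}-\beta_{jk}$ therefore has scale

$$\tau_{jk}=2^j(nx_{jk})^{-1/2}.$$

Call $(j,k)$ a *core* index if $|j-J|\le K$ and $\psi_{jk}$ is supported in one of the blocks used. For such a block $I$, put

$$X_I(\varphi)=\frac{2^{2J}}n\int_I\frac{\varphi(2^J(u-x_I))}{2u}\,d\Pi(u),\qquad \hat a_I^2=\frac{2^{3J}}{n^2|I|}\int_I\frac{d\Pi(u)}{4u^2}.$$

Identify the core indices of $I$ with $\Lambda$, and estimate the vector of their coefficients by

$$y_I=\hat\beta_I+2^{-J/2}\,\hat a_I\,\Delta\big((X_I(\varphi_i)/\hat a_I)_{i\le d}\big).\tag{16}$$

Here $\hat\beta_I=2^{-J/2}(X_I(\psi'_{mk}))_\Lambda$ is the vector of empirical coefficients. The second term is taken to be zero if $\hat a_I=0$.

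For the other indices put

$$y_{jk}=\delta_S(\hat\beta_{jk},z_{jk}\tau_{jk}),\qquad z_{jk}=\min\big\{(1+|j-J|+\log(1/x_{jk}))^4,\ \log^2n\big\}.\tag{17}$$

It remains to define $\hat f$ on the strips $[\varepsilon,\varepsilon+\omega)$ and $(1-\omega,1]$. Take a smooth kernel $H$ supported in $[1/8,1/4]$, with integral one and with vanishing moments of orders $1,\dots,r_0-1$. For $j\ge0$ let

$$f^{[j]}(x)=\int H(z)f(x\pm2^{-j}z)\,dz,$$

with the plus sign on the left strip and the minus sign on the right one. Formula (3) provides an unbiased estimator $\hat f^{[j]}(x)$. For $j\le j_2$ its error has scale

$$\tau_j(x)=2^{3j/2}\big(n(x+2^{-j})\big)^{-1/2}.$$

On the strips put

$$\hat f=\hat f^{[0]}+\sum_{j=1}^{j_2}\delta_S\big(\hat f^{[j]}-\hat f^{[j-1]},\ \tau_j\log^2n\big).\tag{18}$$

**In the critical case, all thresholds in (17) and (18) are replaced by zero.**

By orthonormality, $\|\hat f-f\|^2_{L^2[\varepsilon,1]}\le L+L'$, where

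$$L=\sum_{\mathcal K}(y_{jk}-\beta_{jk})^2.$$

The term $L'$ is the sum of three parts: the loss on the strips, the squared errors of the $\hat\alpha_{j_0k}$, and the squares of the coefficients above level $j_2$ of wavelets meeting $[\varepsilon,1]$.

**Proposition 2.** *Let $J$ be given by (10). In both cases of Theorem 1, every rule satisfies $\sup_{\mathcal B}\mathbf E_f(L+L')=O(e_n)$. Moreover, for each $\eta_0>0$ there is a rule such that, for all large $n$,*

$$\sup_{f\in\mathcal B}\mathbf E_f(L+L')\le(1+\eta_0)\Phi(n_*)+\eta_0e_n.$$

**Proof.** Let $L_{\rm core}$ be the part of $L$ due to core indices. In Steps 1 and 2 we show that, uniformly over $\mathcal B$,

$$\mathbf E(L+L'-L_{\rm core})\le\big(CK^{-c}+C_KT^{-c}+o(1)\big)e_n.\tag{19}$$

We use the standard Besov approximation bounds $\|f^{[j]}-f\|_p\le C2^{-j\sigma}$ and $\|f^{[j]}-f\|_2\le C2^{-j\sigma'}$ on the strips. The wavelet levels above $j_2$ contribute at most $C2^{-2j_2\sigma'}$.

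*Step 1: proof of (19) in the regular case.* The scaling coefficients contribute at most $C2^{3j_0}/(n\omega)=n^{-1+o(1)}$. Also $2^{-2j_2\sigma'}\le Cn^{-\sigma'}$. Both bounds are $o(e_n)$.

For each fixed $\kappa$ with $0<\kappa<\min(p,2)$, Hölder's inequality gives

$$\int_E|h(x)|^\kappa x^{\kappa/2-1}\log^8(e/x)\,dx\le C\|h\|_p^\kappa\,|E|^c,\qquad E\subset[\varepsilon,1].\tag{20}$$

Indeed, the weight lies in $L^a[\varepsilon,1]$ for some $a>(1-\kappa/p)^{-1}$. This is clear for $\varepsilon>0$. For $\varepsilon=0$ it holds because $p>2$ implies $1-\kappa/2<1-\kappa/p$.

On the strips, apply (4) to each of the $O(\log n)$ terms of (18). Then use $\min(a,b)\le a^\gamma b^{1-\gamma}$ and (20) with $\kappa=2\gamma$. The powers of $2^j$ cancel, since $2\sigma\gamma=3(1-\gamma)$. So the risk on the strips is at most

$$Cn^{\gamma-1}\omega^c\log^6n+o(e_n)=o(e_n).$$

Hence $\mathbf EL'=o(e_n)$.

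Now consider the non-core indices at level $j=J+m$. Let $E_m$ be the union of their intervals $[k2^{-j},(k+1)2^{-j})$, and put $h_j=2^{j(\sigma+1/2)}|\beta_{jk}|$ on each such interval. Then $\|h_j\|_p\le M$. By (4), these indices contribute at most

$$Ce_n\int_{E_m}\Big[z^2\min\big(2^{-2m\sigma}h_j^2,\ 2^{3m}/x\big)+2^{3m}x^{-1}e^{-cz}\Big]dx,$$

where $z=z_{jk}$ on the $k$th interval.

Take $\kappa=2\gamma+\delta\operatorname{sgn}m$, with $\delta>0$ so small that $0<\kappa<\min(p,2)$. The minimum is then at most

$$2^{-\delta(\sigma+3/2)|m|}\,h_j^\kappa\,x^{\kappa/2-1},$$

so (20) applies to the first term. The second term is at most $C2^{-|m|}$ where $z<\log^2n$. Where $z=\log^2n$, its total contribution is smaller than any power of $1/n$. Summing over the levels gives the bound

$$Ce_n\sum_m2^{-c|m|}|E_m|^c+o(e_n).$$

We always have $|E_m|\le1$, and $|E_m|\le2/K+C_K/T+o(1)$ when $|m|\le K$. This proves (19).

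*Step 2: proof of (19) in the critical case.* Here $e_n\asymp2^{3J}\log n/n$. The scaling coefficients contribute at most $C2^{-3K}e_n$. The levels above $j_2$ and the squared bias on the strips contribute at most $C2^{-2K\sigma}e_n$. The variance on the strips is at most $C_K2^{3J}n^{-1}\log\log n=o(e_n)$.

At each level, a bounded number of wavelets cross each block endpoint. Their total variance is at most

$$C_K\sum_I\frac{2^{2J}}{nx_I}\le\frac{C_Ke_n}T.$$

At most $C_KT$ further non-core indices lie near the two ends of $[\omega,1-\omega]$, and they contribute $o(e_n)$. This proves (19).

*Step 3: a crude bound for the core.* Put

$$v_I=\frac1{|I|}\int_Iv_f,\qquad a_I^2=\mathbf E\hat a_I^2=\frac{2^{3J}v_I}n,\qquad w_I=\frac{a_I^2}{e_n}.$$

By (3) and the bound on $\Delta$,

$$\mathbf E\|y_I-\beta_I\|^2\le C_Ke_n|I|w_I.\tag{21}$$

In both cases $\sum_I|I|w_I\le C_K$, and in the regular case also $\max_Iw_I\le C_K$. Together with (19), this proves the first assertion.

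*Step 4: exceptional blocks.* Take the rule of Lemma 2 for given $K$, $\eta$ and $t$. It suffices to bound the risk along an arbitrary sequence $f_n\in\mathcal B$, and we may pass to subsequences. So assume that every coefficient of $f_n$ converges. By Fatou's lemma and $\sigma>1/p$, the limits define some $f\in\mathcal B$, and $f_n\to f$ uniformly on $[\varepsilon,1]$. From now on $v_I,a_I,w_I$ refer to $f_n$, while $F$ refers to $f$.

Call a block *good* if $F(x_I)\ge\eta$ and $g_I=f_n(x_I+2^{-J}\cdot)/a_I$ is tame. The sum of $|I|w_I$ over the blocks with $F(x_I)<\eta$ is at most $C_K(\eta+o(1))$.

Put $\kappa=\min(p,2)$. A wavelet of level $j\ge J-t$ meets at most $N+2$ blocks, so $\sum_I|I|\,\bar b_j(f_n,I)^\kappa\le C$. By (11), the sum of $|I|w_I$ over the blocks for which $g_I$ is not tame is at most

$$\sum_{m\ge-t}\big(T(1+m^2)\big)^{-\kappa}\sum_I|I|\,w_I^{1-\kappa/2}\,\bar b_{J+m}(f_n,I)^\kappa\le\frac{C_K}T.$$

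Here we used that either $\kappa=2$ or $w_I\le C_K$. By (21), the blocks that are not good contribute at most $C_K(\eta+1/T+o(1))e_n$.

*Step 5: good blocks.* Uniformly over good blocks and $u\in I$, both $v_{f_n}(u)/v_I$ and $v_f(u)/v_I$ tend to one. The expected number of points in $I$ is at least $c\eta n2^{-2J}$, which tends to infinity. Hence $\hat a_I^2/a_I^2\to1$ in $L^1$.

The mean of $X_I(\varphi)/a_I$ is $\int\varphi G_I$, where $G_I$ is a primitive of $-g_I$ on $[0,T]$. Consider the finitely many test functions $\varphi_i$ and $\psi'_{mk}$. By the central limit theorem for Poisson integrals, the centered variables $X_I(\varphi)/a_I$ converge jointly, with their second moments, to the variables $\int\varphi\,dW$. Their means are bounded by Lemma 2.

The map $\Delta$ is bounded and continuous, so the normalized losses $2^Ja_I^{-2}\|y_I-\beta_I\|^2$ are uniformly integrable. Pass to subsequences of good blocks along which the means converge. It follows that the expected normalized loss differs from the left side of (7), taken at $G_I$, by $o(1)$ uniformly over good blocks.

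By (11) and Lemma 1(a), $a_I^2\rho(1,b(g_I,[0,T]))=\rho(v_I/n,b(f_n,I))$. Therefore

$$\mathbf EL_{\rm core}\le(1+\eta)\sum_{I\ \rm good}|I|\,\rho\big(v_I/n,b(f_n,I)\big)+C_K\big(\eta+1/T+o(1)\big)e_n.\tag{22}$$

*Step 6: summation.* Let $B_n$ be the seminorm $|\cdot|_B$ of the part of $f_n$ on the levels $j\ge J-t$. The step functions equal to $b_j(f_n,I)$ on good blocks, and to zero elsewhere, satisfy the constraint in the definition of $\Gamma$ with radius $B_n$.

In the regular case, the sum in (22) is thus at most $(1+o(1))\Gamma(v_f/n,B_n)$. In the critical case, $\sum_{I\ \rm good}|I|v_I\le(1+o(1))F(0)\log n/(4\sigma+6)$. Lemma 1(c) then bounds the sum in (22) by

$$(1+o(1))\,\rho_*\Big(\frac{F(0)}{(4\sigma+6)n_*},B_n\Big).$$

Since $J-t\to\infty$, Fatou's lemma applied to any fixed set of coarse levels gives $\limsup B_n\le B_f$. The function $f_\eta=(1-\eta)f$ belongs to $\mathcal B$, and $B_{f_\eta}$ is positive and at least $B_f$. Hence $B_n\le(1+\eta)B_{f_\eta}$ for large $n$. By Lemma 1(a), in both cases the sum in (22) is at most

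$$(1+o(1))\frac{(1+\eta)^2}{1-\eta}\,\Phi(n_*).$$

Combine this with (19) and (22). The constants $C,c,C_K$ do not depend on $\eta$, $t$ or $f$. Choosing first $K$ large, then $\eta$ small, and finally $t$ large completes the proof. □

## 4. The adaptive estimator

In the regular case, the estimator of Section 3.2 depends on the ball only through $J$ and the rule. We now choose both from the data.

Assign each point of $\Pi$ independently to a second sample with probability $1/\log n$. This gives independent SLW experiments of sizes $n_1=n-n_2$ and $n_2=n/\log n$. Enumerate the rules of Lemma 2. From the first sample, construct the regular-case estimator for every integer $J$ with

$$(\log n)^{2/3}\le J\le\tfrac13\log_2n,$$

and for each of the first $\lfloor\log n\rfloor$ rules that has $K\le\sqrt{\log n}$.

This gives at most $\log^2n$ candidates, with levels $J_i$ and coefficient vectors $y^i\in\mathbb R^{\mathcal K}$. They have the same scaling coefficients and agree on the strips. Let $\tilde\beta\in\mathbb R^{\mathcal K}$ be the vector of empirical coefficients of the second sample. Define $\tilde f_n$ as the candidate minimizing

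$$\|y^i-\tilde\beta\|^2+P(J_i),\qquad P(J)=2^{5J/2}/n.$$

The construction uses only $n$, $\varepsilon$ and the wavelets.

**Theorem 2.** *Let $0\le\varepsilon<1/2$. For every $M>0$ and every $(\sigma,p,q)$ satisfying (2), with $p>2$ if $\varepsilon=0$,*

$$\lim_{n\to\infty}\frac1{R_n}\,\sup_{f\in\mathcal B}\mathbf E_f\|\tilde f_n-f\|^2_{L^2[\varepsilon,1]}=1.$$

**Proof.** Fix the ball and $\eta_0>0$. Take the rule given by Proposition 2, and let $J_*$ be the level (10) for sample size $n_1$. For large $n$ this pair is one of the candidates. Denote its coefficient vector by $y^*$, and put

$$L_i=\|y^i-\beta\|^2,\qquad L_*=\|y^*-\beta\|^2,\qquad \bar J_i=\max(J_i,J_*),$$

where $\beta=(\beta_{jk})_{\mathcal K}$. Let $\chi_i$ be the quantity in (5) for $y=y^i$, $y_*=y^*$ and $\xi=\tilde\beta-\beta$.

Above level $\bar J_i+\sqrt{\log n}$, neither candidate has core indices and both use $z_{jk}=\log^2n_1$. So $y^i-y^*$ vanishes on those levels. For a unit vector $u$ supported on levels at most $l$, bounded overlap at each level gives

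$$\Big\|\sum u_{jk}\psi'_{jk}\Big\|_2\le C2^l,\qquad \Big\|\sum u_{jk}\psi'_{jk}\Big\|_\infty\le C2^{3l/2}.$$

All the supports lie in $[\omega/2,1]$, and the relevant levels satisfy $2^l\le n^{1/3+o(1)}\le n_2\omega$. Hence, given the first sample, $\chi_i$ is the absolute value of a centered Poisson integral of scale $\tau_i$, where

$$\tau_i^2=2^{2\bar J_i}\,n^{-1}\exp\big(C\sqrt{\log n}\big).$$

Since $\bar J_i\ge(\log n)^{2/3}$, we have $P(\bar J_i)\ge\tau_i^2\log^8n$ for large $n$. Integrating the exponential tail gives

$$\sum_i\mathbf E\big(2\chi_i^2\log n-P(\bar J_i)\big)_+=O(1/n)\tag{23}$$

uniformly over $\mathcal B$.

Apply (5) to the selected index $\hat\imath$. We have

$$2\chi_i\big(\sqrt{L_i}+\sqrt{L_*}\big)\le\frac{L_i+L_*}{\log n}+2\chi_i^2\log n,\qquad P(\bar J_i)\le P(J_i)+P(J_*).$$

Together with (23), these inequalities yield

$$\Big(1-\frac1{\log n}\Big)\mathbf EL_{\hat\imath}\le\Big(1+\frac1{\log n}\Big)\mathbf EL_*+2P(J_*)+O(1/n).$$

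The penalty satisfies $P(J_*)\le C2^{-J_*/2}e_n=o(e_n)$. The term $L'$ is the same for all candidates, and $\Phi(n_1)\le(n/n_1)\Phi(n)$. Proposition 2 therefore gives

$$\sup_{f\in\mathcal B}\mathbf E_f\|\tilde f_n-f\|^2_{L^2[\varepsilon,1]}\le(1+\eta_0+o(1))\Phi(n)+(C\eta_0+o(1))e_n.$$

By Theorem 1, $R_n\sim\Phi(n)\asymp e_n$. Since $\eta_0$ is arbitrary, the upper limit of the ratio in the theorem is at most one. The ratio is at least one by the definition of $R_n$, because randomization cannot lower the minimax risk under a convex loss. □

## References

[1] B. Ćmiel, An adaptive wavelet shrinkage approach to the Spektor–Lord–Willis problem, Journal of Multivariate Analysis 101 (2010) 1458–1470.

[2] Z. Szkutnik, Unfolding spheres size distribution from linear sections with B-splines and EMDS algorithm, Opuscula Mathematica 27 (2007) 151–165.

[3] B. Ćmiel, Poisson intensity estimation for the Spektor–Lord–Willis problem using a wavelet shrinkage approach, Journal of Multivariate Analysis 112 (2012) 194–206.

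[4] A. Dudek, Z. Szkutnik, Minimax unfolding spheres size distribution from linear sections, Statistica Sinica 18 (2008) 1063–1080.

[5] Z. Szkutnik, A note on minimax rates of convergence in the Spektor–Lord–Willis problem, Opuscula Mathematica 30 (2010) 203–207.

[6] B. Ćmiel, Z. Szkutnik, J. Wojdyła, Asymptotic confidence bands in the Spektor–Lord–Willis problem via kernel estimation of intensity derivative, Electronic Journal of Statistics 12 (2018) 194–223.

[7] D.L. Donoho, Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition, Applied and Computational Harmonic Analysis 2 (1995) 101–126.

[8] I.M. Johnstone, D. Paul, Adaptation in some linear inverse problems, Stat 3 (2014) 187–199; arXiv:1310.7149.

[9] M. Pensky, Spatially inhomogeneous linear inverse problems with possible singularities, The Annals of Statistics 41 (2013) 2668–2697.

[10] M.S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, Problems of Information Transmission 16 (1980) 120–133.

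[11] L. Cavalier, A.B. Tsybakov, Sharp adaptation for inverse problems with random noise, Probability Theory and Related Fields 123 (2002) 323–354.

[12] D.L. Donoho, I.M. Johnstone, Minimax estimation via wavelet shrinkage, The Annals of Statistics 26 (1998) 879–921.

[13] C.-H. Zhang, General empirical Bayes wavelet methods and exactly adaptive minimax estimation, The Annals of Statistics 33 (2005) 54–100.

[14] L. Cavalier, J.-Y. Koo, Poisson intensity estimation for tomographic data using a wavelet shrinkage approach, IEEE Transactions on Information Theory 48 (2002) 2794–2802.

[15] G.K. Golubev, M. Nussbaum, A risk bound in Sobolev class regression, The Annals of Statistics 18 (1990) 758–778.

[16] B. Delyon, A. Juditsky, On minimax wavelet estimators, Applied and Computational Harmonic Analysis 3 (1996) 215–228.

[17] A. Nemirovski, Topics in non-parametric statistics, in: Lectures on Probability Theory and Statistics (Saint-Flour 1998), Lecture Notes in Mathematics 1738, Springer, Berlin, 2000.

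[18] A. Wald, Statistical Decision Functions, Wiley, New York, 1950.

[19] W. Härdle, G. Kerkyacharian, D. Picard, A.B. Tsybakov, Wavelets, Approximation and Statistical Applications, Springer, New York, 1998.
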